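\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[most]{tcolorbox}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{When Are Rejected Proposals Enough to Finish a Self-Evolving Run?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stopping rules for self-evolving large language model (LLM) systems treat a plateau as the end of progress, although it may be the slow start of a chain of improvements. We show that the proposals a system has already rejected can tell the two apart. We study a skill library that grows under a greedy gate on $n$ fixed validation items with deterministic outcomes. The proposal law is unknown and depends on the library only through a known bounded weight. Our procedure stops the loop and replays its rejected proposals on rescaled clocks. Suppose each skill affects boundedly many items and each item is affected by boundedly many accepted skills. After about $T$ rounds, with high probability and for every proposal law, replay returns a library at which improving proposals affect any given item with probability $O(\log n/T)$. If in addition no available improvement is rarer than $p$, then $O(\log n/p)$ rounds reproduce the law of the entire remaining run up to a small total variation error, even when no proposal ever recurs. For $p\le1/n$ this order is optimal. A monitor that sees only how many items each rejected proposal fixes and breaks can need $\Omega(n/p)$ rounds to predict the final accuracy. When each item is also routed to a single skill, replay makes no further LLM calls. It then gives a passive stopping rule with vanishing regret at a cost per round for which every such counting monitor has regret at least $1/24-o(1)$.
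\end{abstract}

\section{Introduction}

A self-evolving LLM system proposes a change to a prompt or a skill library, evaluates it on a validation set, and keeps it if the score rises~\citep{gepa,yin}. Yin, Liu and Qi~\citep{yin} ask when such a loop should stop and which artifact it should return. They monitor the paired outcomes of candidate and incumbent with an e-detector, and they report large savings with little change in unseen-test accuracy.

Their formulation assumes that once improvement becomes too small, it stays too small. This can fail because skills interact. A skill for dates may be rejected because it also captures some currency questions and answers them badly. Once a currency skill is accepted, the date skill passes, and it may in turn clear the way for others. A chain of this kind advances one step at a time and looks like a plateau. The evidence that it leads somewhere lies in the rejected proposals, and specifically in \emph{which} items they fix and break. We therefore ask two questions.

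\begin{tcolorbox}[colback=gray!4,colframe=gray!35,boxrule=0.6pt]
\centering
\textbf{(i) After how many rounds does the log determine the law of the rest of the run?}\\[3pt]
\textbf{(ii) Can we then return the artifact that the full run would have returned?}
\end{tcolorbox}

We answer both for growing skill libraries with deterministic outcomes, when the proposer depends on the library only through a known bounded weight. The idea is to reuse time. A skill that was rejected at some moment has revealed how long the proposer takes to produce it, and the loop never spent that waiting time. We store the waiting time and spend it later, while the skill is acceptable. The same stretch of real time can then pay for every link of a long chain. The proposal law is never estimated.

We make three contributions. First, we bound from both sides, for every instance of this model, how accurately the rest of a run can be reproduced from its first $T$ rounds (Proposition~\ref{prop:replay}). Second, we show how short the log can be when skills have bounded scope and overlap (Proposition~\ref{prop:enough}). For every proposal law, replay makes improvements rare at every item. If no available improvement is rarer than $p$, then $O(\log n/p)$ rounds reproduce the whole run. If each item is also routed to one skill, the log yields a nearly optimal stopping rule that leaves the loop untouched (Proposition~\ref{prop:stop}). Third, we prove that for $p\le1/n$ the order $\log n/p$ cannot be improved. It becomes $\Omega(n/p)$ for monitors that reduce each rejected proposal to its numbers of fixes and breaks, a class that contains the detector of~\citep{yin} (Proposition~\ref{prop:lower}). All results are theoretical, and we report no experiments.

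\section{Related work}

\textbf{Stopping and validating self-evolving systems.}
The closest work is~\citep{yin}, which builds on the e-detectors of~\citep{shin}. It bounds the run length to a false alarm and localizes a persistent change. Its comparison with the output of the full run is empirical. Other systems stop after several rounds without improvement~\citep{splice}. Recent theory bounds the number of accepted updates~\citep{wang26}, certifies updates on a reused benchmark~\citep{sun}, and studies the winner's curse of the gate~\citep{hu}. GEPA uses per-item scores to guide its search~\citep{gepa}, and Voyager retrieves skills from a growing library~\citep{voyager}. We know of no earlier result that recovers the law of the remaining run from rejected proposals, or that separates the information in item identities from the information in counts.

\textbf{Simulation with Poisson clocks.}
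Our main tool is the representation of a Markov chain by a single Poisson process. It is known as the method of soft local times~\citep{popov} and, for finitely many transitions, as the next reaction method~\citep{gibson,anderson}. Lemma~\ref{lem:clock} restates it and is not new. In that literature the Poisson process is generated from known rates. Here the rates are unknown, and we recover the needed part of the process from the loop's own rejections. Rejected moves have also been recycled to reduce the variance of Monte Carlo averages~\citep{frenkel}. Our passive stopping rule uses the random trees of~\citep{broadie,kearns}, with randomness shared across states as in~\citep{pegasus}.

\textbf{Extrapolating from a sample.}
Without further structure, the number of unseen species can be predicted only a logarithmic factor ahead~\citep{orlitsky}, and a sample from a large alphabet can be enlarged only slightly~\citep{axelrod}. We can go further because the loop retains few of its proposals and uses different ones at different times. Proposition~\ref{prop:enough}(a) resembles the violation bounds of scenario optimization~\citep{calafiore}. Those grow with the dimension of the whole problem, whereas ours holds item by item and grows with the number of skills attached to one item.

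\section{Method}

\subsection{Problem Formulation}

A \emph{library} $\theta$ is a finite list of distinct skills from a standard Borel space $\Xi$. The initial library $\theta_0$ is empty. We write $\theta\oplus\xi$ for $\theta$ with $\xi$ appended, and $\theta\oplus\xi=\theta$ if $\xi$ is already present. Validation item $x_i$ has a deterministic outcome $\ell(\theta,x_i)\in\{0,1\}$, and $L(\theta)=n^{-1}\sum_{i=1}^n\ell(\theta,x_i)$. The greedy gate accepts exactly the skills in
\[
A(\theta)=\{\xi\in\Xi: L(\theta\oplus\xi)>L(\theta)\},
\]
which we call \emph{acceptable}. A library is \emph{reachable} if it can be built from $\theta_0$ by appending acceptable skills. It then has at most $n$ entries. All maps are assumed measurable.

In each round the proposer draws a fresh skill from the probability law
\begin{equation}
\label{eq:proposer}
P_\theta(d\xi)=w(\theta,\xi)\,\mu(d\xi),\qquad 1\le w\le\kappa,
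\end{equation}
where $\theta$ is the incumbent. The weight $w$ is known. The finite measure $\mu$ and the set $\Xi$ of possible proposals are unknown, and $\mu$ need not have atoms. The case $\kappa=1$ is a proposer that ignores the library. Larger $\kappa$ covers, for example, a proposer that picks a topic with known library-dependent probabilities and then writes a skill from an unknown law for that topic.

We measure time by giving the rounds independent $\mathrm{Exp}(1)$ durations. The monitor can generate these itself, so the loop is unchanged. The number of rounds by time $T$ is Poisson with mean $T$. The incumbent at time $t$ is $\theta_t$, and $\theta_\infty$ is the library that the loop reaches if it is never stopped.

Each result below states which of the following conditions it uses.
\begin{itemize}
\item[\textbf{(L)}] \emph{Locality.} Each skill has a known scope $S(\xi)\subseteq\{1,\dots,n\}$ with $|S(\xi)|\le b$. The outcome $\ell(\theta,x_i)$ depends, in an arbitrary way, only on the list of skills in $\theta$ whose scope contains $i$. In a reachable library this list has at most $R$ entries.
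\end{itemize}
Under (L), the \emph{improvement rate} at item $i$ is
\[
\rho_i(\theta)=P_\theta\{\xi\in A(\theta): i\in S(\xi)\}.
\]
The expected gain in accuracy from one more round is at most $n^{-1}\sum_i\rho_i(\theta)$. During a slow chain this average is tiny, while $\max_i\rho_i(\theta)$ is not.
\begin{itemize}
\item[\textbf{(F)}] \emph{No improvement rarer than $p$.} For every reachable $\theta$ and every $\xi\in A(\theta)$, some $i\in S(\xi)$ has $\rho_i(\theta)\ge p$.
\item[\textbf{(S)}] \emph{Single-skill routing.} Each skill has a known priority on each item of its scope. An item is handled by the library skill of highest priority on it, with ties going to the earliest. Its outcome depends only on that skill, and equals its initial outcome if there is none.
\end{itemize}
Condition (F) allows plateaus and breakthroughs in any order. It asks only that, when a skill would help, helpful skills touching one of the same items are not too rare.

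\subsection{Proposed Method}

Split the proposal weight into its accepted and rejected parts,
\[
a(\theta,\xi)=w(\theta,\xi)\ind\{\xi\in A(\theta)\},\qquad r(\theta,\xi)=w(\theta,\xi)-a(\theta,\xi).
\]
For a stopping time $T$ fixed in advance, define the \emph{exposure} and the \emph{bank} of a skill by
\begin{equation}
\label{eq:exposure}
G_t(\xi)=\int_0^t a(\theta_s,\xi)\,ds,\qquad B(\xi)=\int_0^T r(\theta_s,\xi)\,ds .
\end{equation}
When $\kappa=1$, these are the time for which $\xi$ has been acceptable and the time before $T$ for which it was not. In general $G_T(\xi)+B(\xi)\ge T$.

\subsubsection{What to Output: Replaying the Log}

At time $T$ we give each rejected proposal $\xi$, made at time $t$, a timer with initial value
\begin{equation}
\label{eq:height}
h=\int_t^T r(\theta_s,\xi)\,ds .
\end{equation}
We then continue from $\theta_T$ without calling the proposer. Each timer runs down at speed $a(\theta,\xi)$, where $\theta$ is the current library. It therefore pauses whenever its skill is unacceptable. When a timer expires, its skill is appended. Algorithm~\ref{alg:replay} states the procedure. We write $\hat\theta_t$ for the resulting path, with $\hat\theta_t=\theta_t$ for $t\le T$.

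\begin{algorithm}[t]
\caption{Stop at time $T$ and replay to horizon $H\in(T,\infty]$}
\label{alg:replay}
\begin{algorithmic}[1]
\State Run the loop until time $T$, logging each rejected skill with its time and per-item outcomes.
\State Give each logged entry the timer $h$ in (\ref{eq:height}). Set $\theta\gets\theta_T$ and $s\gets T$.
\While{some logged skill lies in $A(\theta)$}
\State Among these entries find the one, $\xi^*$, with the smallest $h/w(\theta,\xi)$. Call this value $u$.
\State \textbf{if} $s+u>H$ \textbf{then break}.
\State Subtract $u\,a(\theta,\xi)$ from the timer of every entry.
\State Set $\theta\gets\theta\oplus\xi^*$ and $s\gets s+u$.
\EndWhile
\State \textbf{return} $\hat\theta_H=\theta$.
\end{algorithmic}
\end{algorithm}

The algorithm must know whether a logged skill is acceptable at libraries that extend the one it was tested against. Because (\ref{eq:height}) counts backward from $T$, no earlier library is needed. Under (L), the outcome of a logged skill on item $i$ can change only when an accepted skill has $i$ in its scope. Replay therefore costs at most $bR$ single-item evaluations per logged proposal. Under (S), the set of items that a skill would capture only shrinks as the library grows. All the needed outcomes are then in the log, and replay makes no LLM calls.

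\subsubsection{When to Stop}

For a failure probability $\delta\in(0,1)$, put
\begin{equation}
\label{eq:D}
\Gamma=2R+2\log(n/\delta),\qquad D=\kappa b\,\Gamma/p .
\end{equation}
If the output may contain logged skills, we stop at $T=D$ and replay.

Some applications require a \emph{passive} monitor, which can only stop the loop and return an incumbent. Let each unit of time cost $c>0$. The best value available to a rule that knows the instance is
\[
V^*=\sup_\tau\E[L(\theta_\tau)-c\tau],
\]
where $\tau$ ranges over stopping times. The \emph{regret} of a rule is $V^*$ minus its own value.

For this task we cut the log into many short replays. Fix $\eta\in(0,1/2]$ and set
\[
K=\lceil2/\eta\rceil\lceil\log_2(1/\eta)\rceil,\quad M=\lceil K/\eta^2\rceil,\quad \delta=\eta/K,\quad T=(KM+1)D .
\]
For $q=1,\dots,KM$, \emph{layer} $q$ consists of the logged entries with timers in $((q-1)D,qD]$, each lowered by $(q-1)D$. Relabel the layers by pairs $(k,j)$ with $0\le k<K$ and $1\le j\le M$. Let $f_{k,j}(\theta)$ be the library obtained by replaying layer $(k,j)$ from $\theta$ for time $\eta/c$. Define $\hat V_K=L$ and
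\begin{equation}
\label{eq:dp}
\hat V_k(\theta)=\max\Big\{L(\theta),\ -\eta+\frac1M\sum_{j=1}^M\hat V_{k+1}(f_{k,j}(\theta))\Big\}.
\end{equation}
The monitor lets the loop run and inspects it at the times $T+k\eta/c$. It stops at the first $k$ for which $\hat V_k$ equals $L$ at the incumbent. Evaluating (\ref{eq:dp}) can take time exponential in $K$, but under (S) it uses only the log.

\subsection{Theoretical Analysis}

All proofs are in Appendix~\ref{app:proofs}. Write $x_+=\max(x,0)$.

\textbf{Replay validity.}
The first result needs none of (L), (F) and (S).

\begin{proposition}[Replay reproduces the run]
\label{prop:replay}
For every instance satisfying (\ref{eq:proposer}) and all $0<T<H\le\infty$, the path $(\hat\theta_t)_{t\le H}$ can be coupled with a run $(\theta_t)_{t\le H}$ of the loop so that they differ with probability at most
\[
\E\int\big(G_H(\xi)-T\big)_+\,\mu(d\xi).
\]
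Conversely, let any procedure return a library made of skills proposed by time $T$. The total variation distance between the law of its output and that of $\theta_H$ is at least
\[
\frac1n\int\big(\E G_H(\xi)-\kappa T\big)_+\,\mu(d\xi).
\]
\end{proposition}

Both bounds concern the time for which an individual skill stays acceptable. This can be far shorter than the run. Improvements that appear late because other skills unlock them can be replayed. The obstacle is a skill that was available for a long time and was not proposed.

\textbf{How many rounds are enough.}

\begin{proposition}[Length of the log]
\label{prop:enough}
Let $\delta\in(0,1)$ and $H=\infty$, with $\Gamma$ and $D$ as in (\ref{eq:D}).
\begin{enumerate}
\item[(a)] Under (L), for every $\mu$ and $T$, with probability at least $1-\delta$,
\[
\max_{1\le i\le n}\rho_i(\hat\theta_\infty)\le\kappa\Gamma/T .
\]
\item[(b)] Under (L) and (F), if $T\ge D$, the coupled paths agree at all times with probability at least $1-\delta$.
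\item[(c)] Suppose instead that at most $d$ skills are ever acceptable at reachable libraries, and that each of them has $\mu\{\xi\}\ge p$. Then the conclusion of (b) holds for $T\ge\log(d/\delta)/p$, with arbitrary interactions between skills.
\end{enumerate}
\end{proposition}

Part (a) places no restriction on $\mu$. It shows that the returned library is not in the middle of a chain whose next step has probability above $\kappa\Gamma/T$. In parts (b) and (c), every function of the returned library has the same law as under the full run, up to total variation $\delta$. This includes its accuracy on any unseen test distribution, and it holds simultaneously for the libraries at all intermediate times.

\textbf{Passive stopping.}

\begin{proposition}[Regret against the optimal stopping rule]
\label{prop:stop}
Under (L), (F) and (S), the rule defined by (\ref{eq:dp}) has regret at most $7\eta+cT$, where
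\[
T=O\!\left(\frac{\kappa b\,(R+\log(n/\eta))}{p}\cdot\frac{\log^2(1/\eta)}{\eta^4}\right).
\]
In particular, if $b,R,\kappa$ are fixed and $c=O(p/n)$, then $\eta=n^{-1/5}$ gives regret $O(n^{-1/5}\log^3n)$.
\end{proposition}

The benchmark may react to the whole trajectory, and no monotonicity of the expected gains is assumed.

\section{Limits of Other Monitors}

\subsection{Setup}
\label{sec:setup}

A \emph{counting monitor} sees every accepted skill and all its outcomes. For a rejected proposal it sees only the time, the number of items fixed, and the number broken. Patience rules are counting monitors. So is the detector of~\citep{yin}, because its wealth and its betting fractions depend on each round only through these two numbers.

Let $n=6m$ with $m\ge3$, and let $0<p\le1/n$. Arrange skills $u_1,\dots,u_m$ in a path. Arrange skills $v_1,\dots,v_m$ in a binary tree in which $v_j$ has parent $v_{\lfloor j/2\rfloor}$. Each edge is a \emph{shared item} in the scope of its two endpoints. There are two further shared items, $e$ and $e'$, and $e$ is in the scope of $v_1$. We use three kinds of instance.
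\begin{itemize}
\item In the \emph{linked} instance, $e$ is also in the scope of $u_m$.
\item In the \emph{cut} instance, $e'$ takes the place of $e$ in the scope of $u_m$.
\item The $j$th \emph{gapped} instance is the linked instance with $u_j$ removed.
\end{itemize}
Each skill has as many \emph{private items} as it has shared items, except that $u_1$ has one extra. This uses $2m$ shared and $4m-1$ private items, and one item is left unused.

Initially the shared items are correct and the private items are wrong. Every skill answers its private items correctly and its shared items wrongly. All priorities are equal. Each skill is proposed with probability $p$, and the remaining probability goes to a null skill with empty scope. These instances satisfy (L), (F) and (S) with $b=6$, $R=2$ and $\kappa=1$.

\subsection{Main Results}

\begin{proposition}[Lower bounds]
\label{prop:lower}
On the instances of Section~\ref{sec:setup} the final accuracy $L(\theta_\infty)$ is deterministic, and the following hold.
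\begin{enumerate}
\item[(a)] Let a counting monitor estimate $L(\theta_\infty)$ at a time $T\le n/(12p)$. On the linked or the cut instance, it errs by at least $1/12$ with probability at least $1/2-12/n$.
\item[(b)] Let $c=3p/(2n)$. Every passive counting monitor has regret at least $1/24-O(n^{-1}\log^2n)$ on the linked or the cut instance.
\item[(c)] Fix $\gamma\in(0,1)$. Let any procedure see all proposals in full until a time $T\le(1-\gamma)\log(m)/p$ and then estimate $L(\theta_\infty)$. On the linked instance or some gapped instance, it errs by at least $1/12$ with probability at least $1/2-o(1)$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\textbf{Item identities are worth a factor of order $n/\log n$.}
On all these instances, Proposition~\ref{prop:enough}(c) shows that replay finds the final accuracy with probability $1-\delta$ at time $\log(2m/\delta)/p$. For fixed $\delta$ this matches part (c), including the leading constant. By part (a), counting monitors need time of order $n/p$, which is the order of the full run. At $p=1/n$ the comparison is $n\log n$ rounds against $n^2$.

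\textbf{The gap persists for passive stopping.}
At the cost in part (b), Proposition~\ref{prop:stop} gives regret tending to zero. No choice of threshold or betting scheme achieves this for a counting monitor.

\section{Conclusion and Future Work}

For the skill libraries studied here, rejected proposals can stand in for the rest of a run. Under locality and a floor $p$ on the rate of improvements, $O(\log n/p)$ rounds reproduce a run that may last $\Omega(n/p)$ rounds. The saving comes from the identities of the items that rejected proposals change.

The results have limits. Replay reproduces the loop, including any overfitting to the validation set. The floor (F) is an assumption, and the converse in Proposition~\ref{prop:replay} shows that some restriction on rare skills is needed for a lossless output. We do not cover proposers whose dependence on the library is unknown, or outcomes that are redrawn at each evaluation. We also do not claim that the dependence on $b$, $R$, $\kappa$ or $\eta$ is optimal. It remains to measure, in deployed systems, how much late improvement comes from unlocked skills and how much from rare ones.

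\appendix
\section{Proofs}
\label{app:proofs}

We use the restriction, superposition and mapping theorems for Poisson processes~\citep{last}. We also use the following standard fact~\citep{bremaud}. If a counting process $N_t$ has continuous compensator $\Lambda_t$, then $2^{-N_t}e^{\Lambda_t/2}$ is a nonnegative local martingale. If $N_\infty\le R$, Fatou's lemma and Markov's inequality give
\begin{equation}
\label{eq:comp}
\Pr(\Lambda_\infty>\Gamma)\le2^Re^{-\Gamma/2}\le\delta/n .
\end{equation}

A \emph{clock field} is a Poisson process on $\Xi\times(0,\infty)$ with intensity $\mu(d\xi)\,dh$. We call $h$ the height of the point $(\xi,h)$. The \emph{accepted history} of a run is the sequence of its accepted skills with their times. In the loop, acceptances have compensator $\mu(d\xi)\,dG_t(\xi)$.

\subsection{Running a Loop from a Clock Field}

\begin{lemma}[Soft local times~\citep{popov}]
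\label{lem:clock}
Take a clock field. Let $U_t(\xi)$ be nondecreasing and $\kappa$-Lipschitz in $t$, with $U_0=0$. Say that a point $(\xi,h)$ is \emph{consumed} when $U_t(\xi)$ first reaches $h$. Suppose that $U_t$ is determined by the skills consumed before $t$ and their times, and that at most $n$ points are consumed. Then the consumed skills form a marked point process with compensator $\mu(d\xi)\,dU_t(\xi)$ in its own filtration.

In particular, start from a library, append each consumed skill, and let $dU_t(\xi)=a(\theta_t,\xi)\,dt$. The resulting path has the law of the loop started from that library.
\end{lemma}

\begin{proof}
Until a point is consumed, $U$ follows a deterministic course $u_t(\xi)$. Map each point $(\xi,h)$ to $(\xi,t)$, where $t$ is the first time at which $u_t(\xi)\ge h$. Set aside the points that are never reached. The images form a Poisson process with intensity $\mu(d\xi)\,du_t(\xi)$, independent of the points set aside.

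The earliest image, at time $t_1$, is the first consumed point, so this point has the stated hazard. By the strong Markov property, the later images are still Poisson given the earliest one. In the original coordinates, the points with $h>u_{t_1}(\xi)$ are therefore Poisson with intensity $\mu(d\xi)\,dh$ on that region. Lowering each of them by $u_{t_1}(\xi)$ produces a clock field independent of the first consumed point. The first claim follows by induction.

In the special case, the library jumps from $\theta$ to $\theta\oplus\xi$ at rate $a(\theta,\xi)\mu(d\xi)$, as it does in the loop.
\end{proof}

\subsection{The Log Is Part of a Fresh Clock Field}

\begin{lemma}
\label{lem:bank}
On an enlarged probability space there is a clock field $\mathcal N$, independent of the accepted history, whose points in the region $\{(\xi,h):h\le B(\xi)\}$ are exactly the logged skills with their timers.
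\end{lemma}

\begin{proof}
While the library is $\theta$, accepted and rejected proposals arrive as independent Poisson streams. Their intensities are $a(\theta,\xi)\mu(d\xi)\,dt$ and $r(\theta,\xi)\mu(d\xi)\,dt$, and only the first stream changes the library. We may thus generate the whole accepted history first. Given that history, the proposals rejected by time $T$ form a Poisson process with intensity $r(\theta_t,\xi)\mu(d\xi)\,dt$ on $\Xi\times[0,T]$.

For each $\xi$, the map (\ref{eq:height}) sends the measure $r(\theta_t,\xi)\,dt$ on $[0,T]$ to Lebesgue measure on $[0,B(\xi)]$. By the mapping theorem, the logged skills and their timers are conditionally Poisson with intensity $\mu(d\xi)\,dh$ on $\{h\le B(\xi)\}$. Add a conditionally independent Poisson process with the same intensity on $\{h>B(\xi)\}$. The union is a clock field given the accepted history. Its conditional law does not depend on that history, so it is independent of it.
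\end{proof}

\subsection{Replay Validity}
\label{app:replay}

\begin{proof}[Proof of Proposition~\ref{prop:replay}]
Follow the loop until time $T$. Then continue from $\theta_T$ by the construction of Lemma~\ref{lem:clock}, using the field $\mathcal N$ of Lemma~\ref{lem:bank}. The two lemmas show that the whole path has the law of the loop. In this proof, $\theta_t$ and $G_t$ refer to this path.

Algorithm~\ref{alg:replay} is the same construction with the points above $B(\xi)$ deleted. The two paths therefore agree until a deleted point is consumed. Call such an acceptance \emph{stale}. An acceptance of $\xi$ at time $t>T$ is stale exactly when
\begin{equation}
\label{eq:stale}
G_t(\xi)-G_T(\xi)>B(\xi).
\end{equation}
Since $G_T+B\ge T$, this implies $G_t(\xi)>T$. The expected number of acceptances up to time $H$ with $G_t(\xi)>T$ is
\[
\E\iint_{t\le H}\ind\{G_t(\xi)>T\}\,dG_t(\xi)\,\mu(d\xi)=\E\int(G_H(\xi)-T)_+\,\mu(d\xi).
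\]
This bounds the probability that the paths differ.

For the converse, let $C=\{\xi:\E G_H(\xi)>\kappa T\}$. Let $\varphi(\theta)$ be the number of skills of $\theta$ that lie in $C$, capped at $n$. The loop accepts at most $n$ skills, so $\E\varphi(\theta_H)=\int_C\E G_H\,d\mu$. The expected number of proposals from $C$ by time $T$ is at most $\kappa T\mu(C)$. The skills in a library are distinct, so this also bounds the expectation of $\varphi$ at the procedure's output. The two expectations differ by at least $\int(\E G_H-\kappa T)_+\,d\mu$, and $0\le\varphi\le n$. Dividing by $n$ gives the claim.
\end{proof}

\subsection{Length of the Log}

\begin{lemma}
\label{lem:exposure}
Assume (L) and (F), and start the loop from any reachable library. With probability at least $1-\delta$, we have $G_\infty(\xi)\le D$ for all $\xi\in\Xi$.
\end{lemma}

\begin{proof}
The number of accepted skills whose scope contains $i$ is at most $R$, and its compensator is $\int_0^t\rho_i(\theta_s)\,ds$. By (\ref{eq:comp}) and a union bound, with probability at least $1-\delta$ we have $\int_0^\infty\rho_i(\theta_s)\,ds\le\Gamma$ for every $i$. On this event, each item has $\rho_i\ge p$ for a total time of at most $\Gamma/p$.

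By (F), whenever $\xi$ is acceptable, one of the at most $b$ items in $S(\xi)$ has $\rho_i\ge p$. So $\xi$ is acceptable for a total time of at most $b\Gamma/p$. Since $w\le\kappa$, its exposure is at most $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enough}]
(a) Let $\hat G_t(\xi)=\int_0^ta(\hat\theta_s,\xi)\,ds$, and let
\[
\bar G_t(\xi)=\min\{\hat G_t(\xi),\ G_T(\xi)+B(\xi)\}.
\]
For $t\le T$ this equals $G_t(\xi)$. After time $T$, replay consumes exactly the points of $\mathcal N$ that are reached by $\bar G_t-G_T$, because this function is capped at $B$. The bank $B$ is determined by the accepted history up to $T$. Apply Lemma~\ref{lem:clock} conditionally on that history. It shows that the acceptances of the entire path $\hat\theta$ have compensator $\mu(d\xi)\,d\bar G_t(\xi)$.

Every replayed library is reachable, so at most $R$ accepted skills have $i$ in their scope. By (\ref{eq:comp}), with probability at least $1-\delta$,
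\[
\int_{\{\xi:\,i\in S(\xi)\}}\bar G_\infty(\xi)\,\mu(d\xi)\le\Gamma\qquad\text{for all }i.
\]
If $\xi\in A(\hat\theta_\infty)$, then $\xi$ is acceptable at all large times. Hence $\hat G_\infty(\xi)=\infty$ and $\bar G_\infty(\xi)=G_T(\xi)+B(\xi)\ge T$. It follows that
\[
\rho_i(\hat\theta_\infty)\le\kappa\,\mu\{\xi\in A(\hat\theta_\infty):i\in S(\xi)\}\le\kappa\Gamma/T .
\]

(b) Use the coupling of Appendix~\ref{app:replay}. On the event of Lemma~\ref{lem:exposure}, every exposure is at most $D\le T$. So (\ref{eq:stale}) never holds, and the paths agree forever.

(c) Construct the loop from time zero as in Lemma~\ref{lem:clock}. A skill is never acceptable after it has been accepted. For each of the at most $d$ relevant skills, $G_\infty(\xi)$ is therefore at most the lowest height of a point with mark $\xi$. That height is exponential with rate $\mu\{\xi\}\ge p$, so
\[
\mu\{\xi\}\,\E(G_\infty(\xi)-T)_+\le e^{-\mu\{\xi\}T}\le e^{-pT}.
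\]
All other skills have zero exposure. Proposition~\ref{prop:replay} bounds the failure probability by $de^{-pT}\le\delta$.
\end{proof}

\subsection{Regret of the Passive Rule}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Call a period of length $\eta/c$ an \emph{epoch}. Let $\Pi$ be the transition operator of the loop over one epoch. Let $V^{(j)}(\theta)$ be the optimal value from $\theta$ among rules that stop after a whole number of epochs, at most $j$. Thus $V^{(0)}=L$ and $V^{(j+1)}=\max\{L,-\eta+\Pi V^{(j)}\}$. Let $V^{(\infty)}$ be the value with no limit on the number of epochs. All these functions take values in $[0,1]$.

\emph{Step 1: reduction to $K$ epochs.}
Given a stopping time $\tau$, stop instead at the first time $T+k\eta/c$ that is at least $\tau$. Accuracy does not decrease, and the cost incurred after $T$ is at most $c\tau+\eta$. Hence $V^*\le\E V^{(\infty)}(\theta_T)+\eta$.

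Put $J=\lceil2/\eta\rceil$. From any library, we may restrict attention to rules with nonnegative value, since stopping at once has value $L\ge0$. Such a rule uses at most $1/\eta$ epochs in expectation. It therefore continues beyond $J$ epochs with probability at most $1/2$. Follow it for $J$ epochs and, if it has not stopped, switch to the optimal rule with $j$ epochs. This gives
\[
\sup\big(V^{(\infty)}-V^{(J+j)}\big)\le\tfrac12\sup\big(V^{(\infty)}-V^{(j)}\big),
\]
with suprema over reachable libraries. Iterating $\lceil\log_2(1/\eta)\rceil$ times yields
\begin{equation}
\label{eq:step1}
V^*\le\E V^{(K)}(\theta_T)+2\eta .
\end{equation}

\emph{Step 2: ideal layers.}
Consider the rule that takes its layers from the full field $\mathcal N$ of Lemma~\ref{lem:bank}. By Lemma~\ref{lem:exposure}, with probability at least $1-\delta$ we have $B(\xi)\ge T-D=KMD$ for all $\xi$. On this event the ideal rule coincides with the real one. The payoff of either rule lies in an interval of length $1+K\eta$. Their values thus differ by at most $\delta(1+K\eta)\le\eta$, and we analyze the ideal rule.

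Its maps $f_{k,j}$ are independent and identically distributed, and they are independent of the accepted history of the loop. Let $\Pi'$ be their common transition operator. Complete a layer to a clock field by adding independent points above height $D$. By Lemma~\ref{lem:clock}, the completed field gives a transition with law $\Pi$. By Lemma~\ref{lem:exposure}, from each reachable library it consumes an added point with probability at most $\delta$. Therefore
\begin{equation}
\label{eq:tv}
|\Pi'g-\Pi g|\le\delta\qquad\text{for all }g\text{ with values in }[0,1].
\end{equation}

\emph{Step 3: the estimated value is not too low.}
Each $\hat V_k$ takes values in $[0,1]$, and $\hat V_{k+1}$ is independent of the maps $f_{k,j}$. Jensen's inequality and (\ref{eq:tv}) give
\[
\E\hat V_k\ge\max\{L,\,-\eta+\Pi\,\E\hat V_{k+1}\}-\delta
\]
at every fixed reachable library. By induction, $\E\hat V_0\ge V^{(K)}-K\delta=V^{(K)}-\eta$.

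\emph{Step 4: the rule nearly attains the estimated value.}
Write $\vartheta_k=\theta_{T+k\eta/c}$, and let $\sigma\le K$ be the epoch at which the rule stops. Put
\[
\varepsilon_k=\frac1M\sum_{j=1}^M\hat V_{k+1}(f_{k,j}(\vartheta_k))-\Pi'\hat V_{k+1}(\vartheta_k).
\]
For $k<\sigma$, (\ref{eq:dp}) and (\ref{eq:tv}) give $\hat V_k(\vartheta_k)\le-\eta+\Pi\hat V_{k+1}(\vartheta_k)+\varepsilon_k+\delta$. Given all the maps, $(\vartheta_k)$ is a Markov chain with operator $\Pi$, and $\sigma$ is a bounded stopping time. Telescoping and using $\hat V_\sigma(\vartheta_\sigma)=L(\vartheta_\sigma)$, we obtain
\begin{equation}
\label{eq:telescope}
\E[L(\vartheta_\sigma)-\eta\sigma]\ge\E\hat V_0(\vartheta_0)-K\delta-\E\sum_{k<\sigma}\varepsilon_k .
\end{equation}

Now condition on the chain $(\vartheta_k)$ instead. Given the maps with first index above $k$, the variable $\varepsilon_k$ has mean zero and variance at most $1/(4M)$. So $\varepsilon_{K-1},\dots,\varepsilon_0$ are martingale differences in this order. Let $Q_k=\sum_{j=k}^{K-1}\varepsilon_j$, with $Q_K=0$. Doob's $L^2$ inequality gives
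\[
\E\sum_{k<\sigma}\varepsilon_k=\E(Q_0-Q_\sigma)\le\E|Q_0|+\E\max_k|Q_k|\le3\sqrt{\frac{K}{4M}}\le\frac32\eta .
\]

\emph{Conclusion.}
The rule also pays $cT$ for the initial period. The other losses are $2\eta$ in (\ref{eq:step1}), $\eta$ in Step 2, $\eta$ in Step 3, and $5\eta/2$ in (\ref{eq:telescope}). Their sum is less than $7\eta$. The order of $T$ follows from $KM=O(\eta^{-4}\log^2(1/\eta))$ and $\delta=\eta/K$.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For a skill not yet in the library, the number of items fixed minus the number broken equals the number of its shared items that are already wrong, plus one for $u_1$. So $u_1$ is acceptable at the start. Every other skill becomes acceptable when a neighbor is accepted. The accepted skills form a connected subset of a tree, and each acceptance gains exactly one item.

The total gain in accuracy is therefore $1/3$ in the linked instance, $1/6$ in the cut instance, and less than $1/6$ in each gapped instance. In the linked and cut instances, let $\zeta$ be the time at which $u_m$ is accepted. It is a sum of $m$ independent exponential variables of rate $p$.

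(a) Couple the linked and cut instances by giving each skill the same proposal times in both. Before $\zeta$ the same skills are accepted, and $e$ and $e'$ are both still correct. Each rejected proposal thus has the same two counts in both instances. A counting monitor has identical observations before $\zeta$.

For $T\le m/(2p)$, Chebyshev's inequality gives $\Pr(\zeta\le T)\le4/m=24/n$. On the complementary event the monitor gives the same estimate in both instances. The true values differ by $1/6$, so the estimate errs by at least $1/12$ in one of them. The two error probabilities sum to at least $1-24/n$.

(b) Let $\tau$ be the monitor's stopping time. We may assume $\E\tau<\infty$, since otherwise its value is $-\infty$. Under the same coupling, $\tau\wedge\zeta$ and $\alpha=\Pr(\tau\ge\zeta)$ are the same in both instances. Let $I$ be the number of path skills accepted by time $\tau$. These acceptances occur at rate $p$ until $\zeta$, so $\E I=p\,\E(\tau\wedge\zeta)$. Also $\E I\ge\alpha m$. The expected net gain up to time $\tau\wedge\zeta$ is
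\[
\frac{\E I}{n}-c\,\E(\tau\wedge\zeta)=-\frac{\E I}{2n}\le-\frac{\alpha}{12}.
\]
Returning an earlier incumbent cannot raise it.

In the cut instance nothing is gained after $\zeta$, and stopping at once has net gain zero. The regret there is at least $\alpha/12$.

In the linked instance at most $1/6$ is gained after $\zeta$, so the monitor's net gain is at most $-\alpha/12+\alpha/6=\alpha/12$. Compare it with the rule that waits for all $2m$ skills. Each tree skill waits an independent exponential time of rate $p$ after becoming acceptable. The largest of these $m$ times has mean at most $(1+\log m)/p$, and the tree has at most $1+\log_2m$ levels. This rule has net gain at least
\[
\frac13-\frac cp\big(m+(1+\log_2m)(1+\log m)\big)=\frac1{12}-O(n^{-1}\log^2n).
\]
The monitor's regret is at least $(1-\alpha)/12-O(n^{-1}\log^2n)$. Averaging the two regrets proves the claim.

(c) In the linked instance, the skills arrive as independent Poisson streams. The null skill has rate $p_0=1-2mp\ge2/3$. Let $N_j$ and $N_0$ be the numbers of proposals of $u_j$ and of the null skill by time $T$. The likelihood ratio of the uniform mixture of gapped instances to the linked instance is
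\[
Y=\Big(\frac1m\sum_{j=1}^me^{pT}\ind\{N_j=0\}\Big)\Big(e^{-pT}(1+p/p_0)^{N_0}\Big).
\]
Under the linked instance the two factors are independent with mean one, and
\[
\E Y^2=\Big(1+\frac{e^{pT}-1}{m}\Big)\exp\Big(\frac{p^2T}{p_0}\Big)\le(1+m^{-\gamma})\exp\Big(\frac{3\log m}{2n}\Big)\longrightarrow1 .
\]
The total variation distance between the two laws is at most $\frac12(\E Y^2-1)^{1/2}$, which tends to zero. The final accuracy of the linked instance exceeds that of every gapped instance by more than $1/6$. Hence the probabilities of an error of at least $1/12$ under the linked instance and under the mixture sum to at least $1-o(1)$. One of the instances therefore has error probability at least $1/2-o(1)$.
\end{proof}

\end{document}
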